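\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{hyp}{Hypothesis}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newcommand{\bpf}[1][]{\noindent{\sc Proof#1} : }
\newcommand{\epf}{\hfill$\square$\vspace{.4cm}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Limit Law of the Kernel Weights in Online Learning with Multiple Operator-valued Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
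\maketitle

\begin{abstract}
We study the kernel weights of MONORMA, an online algorithm that learns a combination of operator-valued kernels under an $\ell_r$ constraint. For convex combinations ($r=1$), we show that the weights fail to converge to their optimal value on i.i.d.\ data, although the learning rate tends to zero. The expected regret is linear on every non-degenerate least squares problem whose solution uses at least two kernels. When it uses exactly two, we compute the limit of the empirical distribution of the weights, under the condition on the regularization used in the original single-kernel analysis. This law does not depend on the learning rate. Its mean is the optimal weight, and in a natural special case it is a Beta law. For every $r>1$, in contrast, we prove a cumulative error bound for arbitrary data, of order $\sqrt T$ up to a factor doubly logarithmic in the smallest norm of a component.
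\end{abstract}

\section{Introduction}

We study online learning of a vector-valued function together with the kernel that describes its output structure. For this task \citet{AK13} introduced MONORMA. After each example, it takes one stochastic gradient step and then applies once the closed-form weight update of batch multiple kernel learning \citep{Kloft11,Kadri12}. The weights are its estimate of the output structure, so it is natural to ask what they converge to. The usual theory of stochastic approximation does not answer this, because the gradient step has a vanishing learning rate while the weight update has no learning rate at all.

Earlier guarantees concern other algorithms. The convergence proofs of \citet{Kloft11} and \citet{Kadri12} solve a complete learning problem between two weight updates. Stochastic and online methods with guarantees use mirror maps \citep{Orabona12} or proximal steps \citep{Martins10}. Audiffren and Kadri bound the cumulative error of their single-kernel algorithm ONORMA and leave MONORMA open. We know of no later analysis of it.

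The phenomena closest to ours occur in game dynamics. Replicator dynamics in zero-sum games have a Hamiltonian structure \citep{Hofbauer96}, and noise drives multiplicative weights with fixed rates to the boundary of the simplex \citep{Bailey21}. Beta and Dirichlet laws are invariant for certain replicator diffusions with noise of fixed intensity \citep{FH92,HI09}. In MONORMA the noise is multiplied by a vanishing rate, and yet a non-degenerate law survives. Informally, the logarithms of the weights form an oscillator in which the friction and the energy injected by the noise are both proportional to the learning rate. The rate then cancels from the equilibrium. Our proof adapts averaging for perturbed Hamiltonian systems \citep[Chapter~8]{FW12}, perturbed Lyapunov functions \citep{Kushner84}, and the occupation measure method of \citet{LP02}.

Our contributions are the following:
\begin{itemize}
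\item for $r=1$ and any regularization parameter, we prove linear expected regret on all non-degenerate i.i.d.\ least squares problems with at least two active kernels,
\item under the least squares hypothesis of \citet{AK13}, we prove that the component functions nevertheless converge, and that averaging the weights repairs the algorithm,
\item with two active kernels, we find the limit law of the weights and the exact regret per round,
\item for $r>1$, we give a cumulative error bound for classification and regression.
\end{itemize}

\section{Overview of the problem}

\textbf{Notation.} Let $\y$ be a real separable Hilbert space, and let $K^1,\dots,K^m$ be measurable operator-valued kernels on $\mathcal X$ with separable RKHS $\h^j\subset\y^{\mathcal X}$. A tuple $g=(g^j)_j$ is an element of the Hilbert sum of the $\h^j$. We fix $\lambda>0$ and learning rates
$$\eta_t=\eta_1t^{-\theta},\qquad 0<\theta<1,\quad \lambda\eta_1<1 .$$
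The choice of \citet{AK13} is $\theta=1/2$. Note that $t\eta_t\to\infty$ and $\iota_t:=1/\eta_{t+2}-1/\eta_{t+1}\to0$. We assume throughout:

\begin{hyp}\label{h1}
$\|K^j(x,x)\|_{op}\le\kappa^2$ for all $j$ and $x$.
\end{hyp}

\noindent\textbf{Online learning.} Starting from $g_0=0$, $f_0=0$ and equal weights, MONORMA with loss $\ell$ computes
\begin{align}
g_t^j&=(1-\lambda\eta_t)g^j_{t-1}-\eta_tK^j(\cdot,x_t)\nabla\ell(f_{t-1}(x_t),y_t),\label{g}\\
\delta_t^j&\propto\big(\delta^j_{t-1}\|g_t^j\|\big)^{2/(r+1)},\qquad \sum_j(\delta_t^j)^r=1,\qquad f_t=\sum_j\delta_t^jg_t^j .\label{delta}
\end{align}
The penalty associated with the $\ell_r$ constraint is the block norm
$$\|f\|_{(r)}=\inf\Big\{\Big(\sum_j\|f^j\|^{\frac{2r}{r+1}}\Big)^{\frac{r+1}{2r}}:\ f=\sum_jf^j,\ f^j\in\h^j\Big\}.$$
We set $R_{inst}(f,x,y)=\ell(f(x),y)+\frac\lambda2\|f\|_{(r)}^2$ and
$$\Reg_T=\sum_{t=1}^TR_{inst}(f_{t-1},x_t,y_t)-\inf_f\sum_{t=1}^TR_{inst}(f,x_t,y_t).$$

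Section~\ref{s1} treats $r=1$, Section~\ref{s2} treats $r>1$, and Section~\ref{s3} compares them on an example.

\section{MONORMA with $r=1$}\label{s1}

In this section $r=1$, so that $\delta_t$ is a probability vector and $\delta_t^j\propto\delta_{t-1}^j\|g_t^j\|$.

\begin{hyp}\label{h2}
$\ell(z,y)=\frac12\|z-y\|^2$, and the examples are i.i.d.\ copies of a pair $(x,y)$ with $\|y\|\le C_y$.
\end{hyp}

\noindent\textbf{The batch solution.} Let $L^2$ be the space of square integrable $\y$-valued functions of $(x,y)$, with norm $\|\cdot\|_2$. Define $L^j:L^2\to\h^j$ by $L^ja=\E[K^j(\cdot,x)a(x,y)]$, and write $La=(L^ja)_j$. Then $\ip{L^ja}{g^j}=\ip{a}{g^j}_2$ and $\|L^j\|\le\kappa$. By convexity and coercivity,
$$\tfrac12\Big\|\sum_jf^j-y\Big\|_2^2+\tfrac\lambda2\Big(\sum_j\|f^j\|\Big)^2$$
has a minimizer $(f_*^j)_j$, and $f_*=\sum_jf_*^j$ minimizes $R(f)=\E R_{inst}(f,x,y)$. We suppose $f_*\ne0$ and put
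$$n_*=\sum_j\|f_*^j\|,\qquad \delta_*^j=\frac{\|f_*^j\|}{n_*},\qquad a_*=\frac{y-f_*}{\lambda},\qquad g_*=La_* .$$
The optimality conditions give $f_*^j=\delta_*^jg_*^j$ and $\|g_*^j\|\le n_*$, with equality if $\delta_*^j>0$. We call the kernels with $\delta_*^j>0$ \emph{active}, number them $1,\dots,s$, and set $h_j=g_*^j-g_*^s$ for $j<s$.

\begin{hyp}\label{h3}
(i) $\|g_*^j\|<n_*$ for $j>s$, and $h_1,\dots,h_{s-1}$ are linearly independent in $L^2$.
(ii) If $s\ge2$, the variables $\ip{h_j(x)}{y-f_*(x)}$ are not all almost surely zero.
(iii) Almost surely, $g_t^j\neq0$ for all $j$ and all $t\ge1$.
\end{hyp}

Part (i) consists of strict complementarity and identifiability of the weights. Given (i), parts (ii) and (iii) hold whenever $\dim\y<\infty$, $y$ has a conditional density given $x$, and $K^j(x,x)\ne0$ almost surely for each $j$.

\medskip\noindent\textbf{Main results.} The first result applies whenever a combination of kernels is better than each single kernel.

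\begin{theorem}\label{t1}
Assume Hypotheses \ref{h1}--\ref{h3} and $s\ge2$. For every $\lambda>0$,
$$\liminf_{T\to\infty}\frac{\E\Reg_T}{T}\ \ge\ \liminf_{T\to\infty}\frac1{2T}\sum_{t<T}\E\|f_t-f_*\|_2^2\ >\ 0 .$$
\end{theorem}

The second locates the failure in the weights. Its condition on $\lambda$ is the one that \citet{AK13} use for ONORMA with the square loss.

\begin{theorem}\label{t2}
Assume Hypotheses \ref{h1}--\ref{h3} and $\lambda>2\kappa^2$. Almost surely,
$$g_t\to g_*\qquad\text{and}\qquad\bar\delta_t:=\frac1t\sum_{i=1}^t\delta_i\to\delta_* .$$
Hence the predictors $\bar f_t=\sum_j\bar\delta_t^jg_t^j$, computed alongside the unchanged algorithm, have regret $o(T)$ almost surely. If $s=1$, so do the predictors $f_t$.
\end{theorem}

For the third, let $s=2$, with any number of inactive kernels. Put $h=g_*^1-g_*^2$ and
$$V(u)=\log(\delta_*^1e^u+\delta_*^2)-\delta_*^1u,$$
$$\sigma_0^2=\Var\ip{h(x)}{y-f_*(x)},\qquad\sigma_1^2=\Var\|h(x)\|^2 .$$
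For $E>0$, let $W(E)$ be the Lebesgue average of $V'(u)^2$ over the region $\{(u,z)\in\R^2:V(u)+z^2/2\le E\}$. Define the \emph{temperature}
$$\Theta(E)=\frac{\sigma_0^2+\sigma_1^2W(E)}{2n_*^2\big(\lambda\|h\|_2^2+\sum_j\delta_*^j\|L^jh\|^2\big)} .$$
Let $\mathcal M$ be the law on $(0,1)$ of $\delta_*^1+V'(u)$ when $(u,z)$ has density proportional to
$$\exp\Big(-\int_0^{V(u)+z^2/2}\frac{\dd E}{\Theta(E)}\Big).$$
It depends on neither $\eta_1$ nor $\theta$.

\begin{theorem}\label{t3}
Assume Hypotheses \ref{h1}--\ref{h3} and $s=2$. Almost surely on the event $\{g_t\to g_*\}$, which has probability one if $\lambda>2\kappa^2$, the empirical distribution of $\delta_1^1,\dots,\delta_T^1$ converges weakly to $\mathcal M$, and
$$\frac{\Reg_T}{T}\longrightarrow\frac12\|h\|_2^2\,\Var(\mathcal M)>0 .$$
The law $\mathcal M$ has mean $\delta_*^1$ and support $[0,1]$. If $\|h(x)\|$ is almost surely constant, then $\Theta$ is constant and $\mathcal M=\mathrm{Beta}(\delta_*^1/\Theta,\ \delta_*^2/\Theta)$.
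\end{theorem}

In particular, every point of $[0,1]$ is then a limit point of $\delta_t^1$.

\medskip\noindent\textbf{Preliminaries.} Multiplying $y$ by a positive constant multiplies $g_t$ and $g_*$ by that constant and leaves $\delta_t$, $\delta_*$ and $\Theta$ unchanged. We therefore take $n_*=1$ in the proofs.

When we consider one step, we drop the index $t$, write $\eta=\eta_{t+1}$, and mark values at time $t+1$ by a superscript $+$. The expectation given the first $t$ examples is $\E_t$. The constants $c,C>0$, and those in $O(\cdot)$, are deterministic and independent of time. From \eqref{g},
\begin{equation}\label{mean}
\E_t[g^+-g]=-\eta\big(\lambda(g-g_*)+L(f-f_*)\big),
\end{equation}
and $g^+-g=O(\eta)$ when $g$ lies in a fixed bounded set. The relative weight of the inactive kernels is $\epsilon_t=\sum_{j>s}\delta_t^j/\sum_{j\le s}\delta_t^j$.

\begin{proposition}\label{p1}
Under Hypotheses \ref{h1}--\ref{h3}:
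\begin{enumerate}
\item[(i)] $R(f)-R(f_*)\ge\frac12\|f-f_*\|_2^2$, with equality on the convex hull of $g_*^1,\dots,g_*^s$;
\item[(ii)] $|\delta-\delta_*|\le C\|\sum_j\delta^jg_*^j-f_*\|_2$ for every probability vector $\delta$;
\item[(iii)] $\epsilon^+\le e^{-c}\epsilon$ whenever $g^+$ is close enough to $g_*$;
\item[(iv)] almost surely on the event that $(g_t)$ is bounded,
$$\Reg_T=\sum_{t<T}\big(R(f_t)-R(f_*)\big)+o(T),$$
and the same holds for the predictors $\bar f_t$.
\end{enumerate}
\end{proposition}

\bpf If $f=\sum_jf^j$, then $\ip{a_*}{f}_2=\sum_j\ip{g_*^j}{f^j}$. Hence $\ip{a_*}{f}_2\le\|f\|_{(1)}$, and both sides equal $1$ on the convex hull. Now (i) follows from
$$R(f)-R(f_*)=\tfrac12\|f-f_*\|_2^2+\tfrac\lambda2\big(\|f\|_{(1)}^2-2\ip{a_*}{f}_2+1\big).$$
For (ii), the identity $\ip{a_*}{f_*-\sum_j\delta^jg_*^j}_2=\sum_{j>s}\delta^j(1-\|g_*^j\|^2)$ bounds the inactive weights, and the independence of the $h_j$ then bounds the other coordinates. For (iii), near $g_*$ the ratio $\max_{j>s}\|g^j\|/\min_{j\le s}\|g^j\|$ is at most $e^{-c}$.

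For (iv), the martingale law of large numbers handles the loss of the algorithm. Let $\hat\ell$ be the empirical loss and $\hat g^j=\frac1T\sum_tK^j(\cdot,x_t)a_*(x_t,y_t)$, which tends to $g_*^j$ almost surely. By convexity of $\hat\ell$, every $f$ satisfies
$$\hat\ell(f)+\tfrac\lambda2\|f\|_{(1)}^2\ge\hat\ell(f_*)+\lambda\sum_j\ip{\hat g^j}{f_*^j}-\tfrac\lambda2\max_j\|\hat g^j\|^2 .$$
The right side tends to $R(f_*)$, and so does the left side at $f=f_*$. \epf

\noindent\textbf{An energy for the weights.} Let $s\ge2$. Define $u,v,p\in\R^{s-1}$ by
$$u_j=\log\frac{\delta^j/\delta_*^j}{\delta^s/\delta_*^s},\qquad v_j=\log\frac{\|g^j\|}{\|g^s\|},\qquad p=\frac{v}{\sqrt\eta}.$$
The weight update is exactly $u^+=u+v^+$. Set
$$V(u)=\log\Big(\delta_*^s+\sum_{j<s}\delta_*^je^{u_j}\Big)-\sum_{j<s}\delta_*^ju_j,\qquad d=\nabla V(u),\qquad h_d=\sum_{j<s}d_jh_j .$$
The function $V$ is strictly convex with minimum $V(0)=0$. Its derivatives of orders one to three are bounded, and $1+V(u)\asymp1+|u|$. Moreover $\delta_*^j+d_j=\delta^j/\sum_{k\le s}\delta^k$.

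Define a random vector $Z(g,d)$ by
$$Z_j(g,d)=\Big\langle\frac{g^j(x)}{\|g^j\|^2}-\frac{g^s(x)}{\|g^s\|^2},\ y-g^s(x)-\sum_{k<s}(\delta_*^k+d_k)(g^k-g^s)(x)\Big\rangle .$$
Let $F(g,d)$ be its mean, and let $\Sigma(d)$ be the covariance of $Z(g_*,d)$. Then $F(g,d)=F(g,0)-B(g)d$, where
\begin{equation}\label{B}
B(g)_{jk}=\|g^s\|^{-2}\ip{e^{-2v_j}g^j-g^s}{g^k-g^s}_2 .
\end{equation}
We have $F_j(g_*,0)=\lambda\ip{h_j}{a_*}_2=0$. By Hypothesis~\ref{h3}, $\Sigma(0)\ne0$, and the Gram matrix $B_*=B(g_*)$ is positive definite. Near $g_*$ we may thus define the smooth maps
$$A(g)=B(g)^{-1}F(g,0),\qquad N(g)=\text{the symmetric part of }B(g)^{-1}.$$
We write $\partial A$ and $\partial N$ for their differentials at $g_*$. The energy and its limiting form are
$$H=\tfrac12\ip{p}{N(g)p}+V(u-\tfrac v2)-\ip{A(g)}{u-\tfrac v2},\qquad \En(u,p)=\tfrac12\ip{p}{B_*^{-1}p}+V(u).$$
Because $N$ and $A$ follow $g$, we shall need no rate of convergence for $g_t$. The shift by $v/2$ removes the leading discretization error.

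Finally, put $Q=1+|u|+|p|^2$ and $\rho=\|g-g_*\|+\sqrt\eta+\iota_t$. A time is \emph{regular} if $\epsilon\le\eta$ and $\rho\le\rho_0$. Here $\rho_0$ is a small constant, which we may decrease finitely many times.

\begin{proposition}\label{p2}
At a regular time, let $\xi=Z(g,d)-F(g,d)$, evaluated at the next example. Then
\begin{align}
v^+-v&=\eta(F(g,d)+\xi)+O(\eta^2),\label{v}\\
H&=\En(u,p)+O(\rho Q),\label{H0}\\
H^+-H&=\sqrt\eta\,\ip{p}{N(g)\xi}+O(\eta Q),\label{H1}\\
\E_t[H^+-H]&=\eta\big(\D(u,p)+\chi+O(\rho Q)\big),\label{H2}
\end{align}
where $\chi=O(|p|^2)$, $\chi=0$ if $s=2$, and
$$\D(u,p)=\tfrac12\tr\big(B_*^{-1}\Sigma(d)\big)-\tfrac12\ip{p}{\partial N[Lh_d]\,p}+\ip{\partial A[Lh_d]}{u}.$$
\end{proposition}

\bpf By \eqref{g} and the reproducing property,
$$\log\|g^{j+}\|-\log\|g^j\|=\eta\Big(\frac{\ip{g^j(x)}{y-f(x)}}{\|g^j\|^2}-\lambda\Big)+O(\eta^2).$$
Dropping the inactive kernels and renormalizing the weights changes $f$ by $O(\epsilon)=O(\eta)$. This proves \eqref{v}. Equation \eqref{H0} holds because $v$, $A(g)$ and $N(g)-B_*^{-1}$ are $O(\rho)$.

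We first compute the increment of $H$ with $N$, $A$ and $\eta$ frozen. Let $\bar v=(v+v^+)/2$. The first term of $H$ changes by
$$\eta^{-1}\ip{\bar v}{N(v^+-v)}=\ip{\bar v}{N(F+\xi)}+O(\eta\rho).$$
Since $u^+-v^+/2=u+v^+/2$, a Taylor expansion at $u$ shows that the other two terms change by
$$\ip{d-A}{\bar v}+\tfrac18\big(\nabla^2V(u)[v^+,v^+]-\nabla^2V(u)[v,v]\big)+O(|v|^3+|v^+|^3).$$
This equals $\ip{d-A}{\bar v}+O(\eta\rho Q)$, because $|v|^3=\eta|p|^2|v|$. Now $d-A=-B^{-1}F$, and \eqref{B} gives $N-B^{-1}=O(|v|)$. When $s=2$ we have $N=B^{-1}$. Put $\chi=\eta^{-1}\ip{v}{(N-B^{-1})F}$. Since $\bar v=v+\frac\eta2(F+\xi)+O(\eta^2)$, the frozen increment is
\begin{equation}\label{frozen}
\ip{v}{N\xi}+\tfrac\eta2\ip{F+\xi}{N\xi}+\eta\chi+O(\eta\rho Q).
\end{equation}
Updating $\eta$ adds $O(\iota_t|v^+|^2)=O(\eta\rho Q)$. Updating $N$ and $A$, which move by $O(\eta)$, adds
\begin{equation}\label{thaw}
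\tfrac12\ip{p}{(N^+-N)p}-\ip{A^+-A}{u}+O(\eta\rho Q).
\end{equation}
This proves \eqref{H1}. The vector $\xi$ is bounded and conditionally centered, with conditional covariance $\Sigma(d)+O(\rho)$. By \eqref{mean}, $\E_t[g^+-g]=-\eta Lh_d+O(\eta\rho)$. Taking expectations in \eqref{frozen} and \eqref{thaw} gives \eqref{H2}. \epf

For small $\rho_0$, \eqref{H0} and \eqref{H1} imply that at regular times
\begin{equation}\label{comp}
1+H\asymp Q,\qquad |H^+-H|\le\tfrac12(1+H).
\end{equation}

\bpf[ of Theorem \ref{t1}] The first inequality follows by taking $f_*$ as comparator and using Proposition~\ref{p1}(i). Suppose that the second fails. Then $\frac1T\sum_{t<T}q_t\to0$ along a subsequence, where $q_t=\E\|f_t-f_*\|_2^2$. All limits below are along this subsequence.

\emph{Step 1: the state is usually near the optimum.} Let $z_t=\E\|g_t-g_*\|^2$. By \eqref{mean}, convexity of the squared norm, and the bound $C\eta^2\|y-f_t\|_2^2$ on the conditional variance of $g^+$,
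$$z_{t+1}\le(1-\lambda\eta)z_t+C\eta(q_t+\eta).$$
For large $t$ this gives $z_{t+1}/\eta_{t+1}\le z_t/\eta_t-\lambda z_t/2+C(q_t+\eta_{t+1})$. Summing, we get $\frac1T\sum_{t<T}z_t\to0$.

Let $\tau$ be a uniform integer in $[T/4,T/2]$, independent of the data. Then $g_\tau\to g_*$ and $\|f_\tau-f_*\|_2\to0$ in probability. By Proposition~\ref{p1}(ii), $u_\tau\to0$ and $\epsilon_\tau\to0$ in probability. For $k=O(1/\eta_T)=o(T)$, the laws of $\tau$ and $\tau+k$ are $o(1)$ apart in total variation. Statements in probability therefore pass between these two times, uniformly in $k$.

\emph{Step 2: the momentum is usually small.} Fix $a>0$ and let $k=\lceil a\eta_T^{-1/2}\rceil$. With probability tending to one, $g$ stays near $g_*$ between $\tau$ and $\tau+k$. Then $v$ moves by $O(\eta_T)$ per step, so
$$u_{\tau+k}-u_\tau=kv_\tau+O(k^2\eta_T),\qquad\epsilon_{\tau+k}\le e^{-ck}\epsilon_\tau .$$
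The first relation gives $|p_\tau|\le Ca+o_\P(1)$. As $a$ is arbitrary, $p_\tau\to0$ in probability. The second, after shifting back by $k$, gives $\P(\epsilon_\tau\le\eta_T)\to1$.

\emph{Step 3: the noise injects energy.} Now fix $a$ small, and let $n=\lceil a/\eta_T\rceil$ and $G=\{\|g_\tau-g_*\|\le a,\ \epsilon_\tau\le\eta_T\}$. This event is known at time $\tau$, and $\P(G)\to1$. On $G$, all the times $\tau,\dots,\tau+n$ are regular, since $g$ moves by $O(a)$ in total and $\epsilon$ does not increase.

Take $\phi\in C_c^\infty(\R)$ equal to the identity on $[-1,1]$. By \eqref{comp}, $\phi(H^+)=\phi(H)=0$ when $Q$ is large. Hence \eqref{H1}, \eqref{H2} and Taylor's formula give $\E_t[\phi(H^+)-\phi(H)]\ge-C\eta$ at every regular time. If $|u|+|p|$ and $\rho_0$ are small enough, this expectation is at least $c\eta$, because $\D(0,0)=\frac12\tr(B_*^{-1}\Sigma(0))>0$. Summing over the $n$ steps and using Steps 1 and 2,
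$$\E\big[1_G\big(\phi(H_{\tau+n})-\phi(H_\tau)\big)\big]\ge ca-o(1).$$
But $(u,p)\to0$ in probability at both ends, and $H=O(|u|+|p|+|p|^2)$ at regular times. So the left side tends to zero, a contradiction. \epf

\bpf[ of Theorem \ref{t2}] By induction, $\|g_t^j\|\le\kappa C_y/(\lambda-\kappa^2)$. Define $e_t\in L^2$ by
$$e_0=-a_*,\qquad e^+=(1-\lambda\eta)e-\eta(f-f_*).$$
It is bounded and moves by $O(\eta)$ per step. By \eqref{mean}, $\zeta=g-g_*-Le$ satisfies $\zeta_0=0$ and $\zeta^+=(1-\lambda\eta)\zeta+\eta M^+$, with bounded martingale differences $M_t$. Thus $\zeta_t$ is a weighted sum of the $M_i$. The sum $S_t$ of the squared weights satisfies $S^+\le(1-\lambda\eta)S+\eta^2$, so $S_t=O(\eta_t)$. A Hilbert space martingale started at $0$, with increments bounded by $c_i$, has norm at least $a$ with probability at most $2\exp(-a^2/(2\sum c_i^2))$ \citep[Theorem~3.5]{Pinelis94}. By the Borel--Cantelli lemma, $\zeta_t\to0$ almost surely. The rest of the argument is pathwise.

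\emph{Step 1: an absorbing region.} Write $n_j=\|g^j\|$ and $\alpha_j=\ip{g^j-g_*^j}{g_*^j}$. Then $|\alpha_j|\le\kappa\|e\|_2+o(1)$, and
$$\ip{e}{f-f_*}_2=\sum_j\delta^j\ip{g^j-g_*^j}{g^j}-\sum_j\delta_*^j\alpha_j+o(1).$$
Since $\ip{g_*^j}{g^j}\le n_j$, we obtain
\begin{equation}\label{e}
\frac{\|e^+\|_2^2-\|e\|_2^2}{2\eta}\le-\lambda\|e\|_2^2+\sum_j\delta^j(n_j-n_j^2)+\sum_j\delta_*^j\alpha_j+o(1).
\end{equation}
With $k=\kappa\|e\|_2$, the right side is at most $-2k^2+\frac14+k+o(1)$. This is below $-0.02$ if $k\ge0.7$ and $t$ is large. As $\sum\eta_t=\infty$, it follows that $\limsup\kappa\|e_t\|_2\le0.7$. So eventually $|\alpha_j|\le\frac34$ and $n_j\ge1+\alpha_j\ge\frac14$ for all $j\le s$.

\emph{Step 2: a Lyapunov function.} Let $\KL=\sum_{j\le s}\delta_*^j\log(\delta_*^j/\delta^j)\ge0$. By \eqref{delta},
\begin{align*}
\KL^+-\KL&=\log\sum_j\delta^jn_j^+-\sum_{j\le s}\delta_*^j\log n_j^+\\
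&\le\sum_j\delta^j(n_j-1)-\sum_{j\le s}\delta_*^j\log(1+\alpha_j)+o(1).
\end{align*}
Add this to \eqref{e}. The coefficient of $\delta^j$ becomes $-(n_j-1)^2\le0$. That of $\delta_*^j$ becomes $\alpha_j-\log(1+\alpha_j)$, which is at most $2\alpha_j^2$ since $\alpha_j\ge-\frac34$. As the rates decrease, $X=\frac12\|e\|_2^2+\eta\KL$ satisfies
\begin{equation}\label{X}
X^+-X\le\eta\big(-(\lambda-2\kappa^2)\|e\|_2^2+o(1)\big).
\end{equation}

\emph{Step 3: $X\to0$.} Fix a small $\ep>0$. Cut time into blocks on which the rates sum to a number in $[1,2]$, and consider a late block. If $\|e\|_2>\ep$ somewhere in it, then $\|e\|_2\ge\ep/2$ on steps of total rate at least $c\ep$. By \eqref{X}, $X$ then decreases by at least $c\ep^3$ over the block.

Otherwise $\|g-g_*\|\le C\ep$ throughout the block, and summing the recursion for $e$ over it gives $\|\sum\eta(f-f_*)\|_2\le C\ep$. By Proposition~\ref{p1}(ii), the rate-weighted average of $\delta$ over the block is within $C\ep$ of $\delta_*$. So each active weight is at least $\delta_*^j/2$ at some time in the block. At every step it is multiplied by at least $1-C\ep$, and there are at most $2/\eta$ steps, where $\eta$ is the final rate. Hence $\eta\KL\le C\ep$ and $X\le C\ep$ at the end of the block.

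In both cases $X_{\rm end}\le\max(C\ep,\,X_{\rm start}-c\ep^3)$. Inside a block $X$ increases by at most $o(1)$. Thus $\limsup X\le C\ep$ for every small $\ep$, which gives $e_t\to0$ and $g_t\to g_*$.

Finally, $f-f_*=(e-e^+)/\eta-\lambda e$, so summation by parts gives $\frac1T\sum_{t\le T}f_t\to f_*$ in $L^2$. Then $\bar\delta_T\to\delta_*$ by Proposition~\ref{p1}(ii). The regret statements follow from parts (iii) and (iv). \epf

\noindent\textbf{Two active kernels.} Now let $s=2$, so that $u$, $v$, $p$ and $d=V'(u)$ are scalars. Put
$$b=B_*=\|h\|_2^2,\qquad\Gamma=\lambda+\frac1b\sum_j\delta_*^j\|L^jh\|^2 .$$
Since $Z(g_*,d)=\ip{h(x)}{y-f_*(x)}-d\|h(x)\|^2$, we have $\Sigma(d)=\sigma_0^2+\sigma_{01}d+\sigma_1^2d^2$ for some real $\sigma_{01}$. The next proposition shows that $\Gamma$ acts as a friction coefficient.

\begin{proposition}\label{p3}
Let $\beta=-\frac12\partial N[Lh]$ and
$$\tilde H=H-\frac{\Gamma}{2b}vu+\frac{\beta}{3b}vp^2 .$$
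At regular times $\tilde H$ satisfies \eqref{H0}, \eqref{H1} and \eqref{comp}. Moreover $\E_t[\tilde H^+-\tilde H]=\eta(\tilde\D(u,p)+O(\rho Q))$, where
$$\tilde\D(u,p)=\frac{\Sigma(d)}{2b}-\frac\Gamma2\Big(\frac{p^2}{b}+uV'(u)\Big)\le C-cQ .$$
\end{proposition}

\bpf The differential of $F(\cdot,0)$ at $g_*$ in a direction $z$ is
$$-\lambda\big(\ip{z^1}{g_*^1}-\ip{z^2}{g_*^2}\big)-\ip{h}{\delta_*^1z^1+\delta_*^2z^2}_2 .$$
For $z=Lh$ it equals $-b\Gamma$. Hence $\partial A[Lh]=-\Gamma$ and
$$\D=\frac{\Sigma(d)}{2b}+\beta\,d\,p^2-\Gamma\,d\,u .$$
The two added terms are $O(\rho Q)$. By \eqref{v} and $u^+=u+v^+$,
\begin{align*}
(vu)^+-vu&=\eta\big(p^2+(F+\xi)u\big)+O(\eta\rho Q),\\
(vp^2)^+-vp^2&=3\eta p^2(F+\xi)+O(\eta\rho Q).
\end{align*}
These increments are $O(\eta Q)$. Taking expectations with $F=-bd+O(\rho)$ gives $\tilde\D$. The final bound follows from $uV'(u)\ge V(u)$. \epf

\bpf[ of Theorem \ref{t3}] We work on the event $\{g_t\to g_*\}$. There $\rho_t\to0$ and $\epsilon_t$ decays exponentially. Also $v_t\to0$, so $u_t=o(t)$ and $p_t^2=o(t)$. Hence all large times are regular and satisfy $Q_t\le t$. The sums below start after the last exception.

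We use the following observation three times. Let $X$ be adapted, with $|X^+-X|\le C\eta t^\gamma$ for some $\gamma<1/2$ at the regular times with $Q_t\le t$. Then, almost surely on our event,
\begin{equation}\label{lln}
\frac1T\sum_{t<T}\frac{\E_t[X_{t+1}-X_t]}{\eta_{t+1}}=\frac{X_T}{T\eta_{T+1}}-\frac1T\sum_{t<T}\iota_tX_{t+1}+o(1).
\end{equation}
Without $\E_t$, this is summation by parts. The terms of the difference, multiplied by the indicator of such times, are martingale differences bounded by $Ct^\gamma$, so their average tends to zero almost surely. If $X$ is bounded, the right side of \eqref{lln} tends to zero.

\emph{Step 1: tightness.} Take $X=(1+\tilde H)^{1/4}\asymp Q^{1/4}$. By \eqref{H1} and \eqref{comp}, $|X^+-X|\le C\eta(\eta^{-1/2}+Q^{1/4})$, so \eqref{lln} applies. By concavity and Proposition~\ref{p3}, $\E_t[X^+-X]\le\eta(C-cX)$. Since $0\le X^+\le2X$ and $\iota_t\to0$, we obtain
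$$\limsup_T\frac1T\sum_{t<T}Q_t^{1/4}<\infty .$$
So the empirical measures of $(u_t,p_t)$ are tight. Let $\mu$ be a weak limit point.

\emph{Step 2: two equations for $\mu$.} By \eqref{v},
$$u^+-u=\sqrt\eta\,p+O(\eta),\qquad p^+-p=\sqrt\eta\,(F+\xi)+O(\eta(1+|p|)).$$
Apply \eqref{lln} to $X=\sqrt\eta\,\psi(u,p)$ with $\psi\in C_c^\infty(\R^2)$, and to $X=\phi(\tilde H)$ with $\phi\in C_c^\infty(\R)$. In both cases the increments vanish for large $Q$ and are $O(\sqrt\eta)$. For bounded $Q$, \eqref{H1} gives $\E_t(\tilde H^+-\tilde H)^2=\eta(p^2\Sigma(d)/b^2+O(\rho))$. Taylor expansions, of first and second order respectively, yield
\begin{align}
\int\big(p\,\partial_u\psi-bV'(u)\,\partial_p\psi\big)\,\dd\mu&=0,\label{fast}\\
\int\Big(\phi'(\En)\,\tilde\D+\phi''(\En)\frac{p^2\Sigma(d)}{2b^2}\Big)\,\dd\mu&=0.\label{slow}
\end{align}
Using countable dense families of test functions, these hold almost surely for all $\psi$, $\phi$ and all limit points at once.

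\emph{Step 3: solving the equations.} By \eqref{fast}, $\mu$ is invariant under the flow $\dot u=p$, $\dot p=-bV'(u)$, since composition with the flow preserves $C_c^\infty$. For $E>0$ the level set $\{\En=E\}$ is a single periodic orbit. Its unique invariant probability is
$$m_E(\psi)=\frac1{I'(E)}\frac{\dd}{\dd E}\int_{\En\le E}\psi\,\dd u\,\dd p,\qquad I(E)=\int_{\En\le E}\dd u\,\dd p .$$
Let $m_0$ be the point mass at the origin. Then $\mu=\int m_E\,\nu(\dd E)$, where $\nu$ is the law of $\En$ under $\mu$.

The integral of $V'(u)$ over $\{\En\le E\}$ is zero, as one sees by integrating in $u$ first. Therefore
$$J(E):=\int_{\En\le E}\Sigma(V'(u))\,\dd u\,\dd p=I(E)\big(\sigma_0^2+\sigma_1^2W(E)\big)=2b\,\Gamma I(E)\Theta(E).$$
The divergence theorem, applied to the fields $(u,p)$ and $(0,p\,\Sigma(V'(u)))$, gives
$$m_E\big(uV'+p^2/b\big)=2I/I',\qquad m_E\big(p^2\Sigma/b\big)=J/I' .$$
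Also $m_E(\Sigma)=J'/I'$. After multiplication by $2b$, \eqref{slow} becomes
\begin{equation}\label{ode}
\sigma_0^2\,\phi'(0)\,\nu(\{0\})+\int_{(0,\infty)}\Big((J\phi')'-\frac{J\phi'}{\Theta}\Big)\frac{\dd\nu}{I'}=0 .
\end{equation}
On $[0,\infty)$, the function $J\phi'$ can be any element of $C_c^\infty(0,\infty)$. So $\pi=\nu/I'$ solves $\pi'=-\pi/\Theta$ on $(0,\infty)$ in the sense of distributions. It is thus a constant multiple of $\exp(-\int_0^E1/\Theta)$.

For general $\phi$, the integral in \eqref{ode} is now $\int_0^\infty(J\phi'\pi)'\,\dd E=0$, because $J(0)=0$. Since $\sigma_0>0$, this forces $\nu(\{0\})=0$. Hence $\mu$ has density $\pi(\En(u,p))$, and the constant is fixed by normalization. The limit point is unique, so the empirical measures converge.

\emph{Step 4: conclusion.} We have $\delta_t^1=\delta_*^1+V'(u_t)+o(1)$. With $z=p/\sqrt b$, the limit law of $\delta_t^1$ is therefore $\mathcal M$. Its support is $[0,1]$ because $\pi>0$, and its mean is $\delta_*^1$ because $m_E(V')=0$. By Proposition~\ref{p1}(i), $R(f_t)-R(f_*)=\frac12bV'(u_t)^2+o(1)$, and part (iv) gives the regret.

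If $\sigma_1=0$, then $u$ has density proportional to $e^{-V(u)/\Theta}$. With $w=\delta_*^1+V'(u)$, we have $e^{-V(u)}\propto w^{\delta_*^1}(1-w)^{\delta_*^2}$ and $\dd u=\dd w/(w(1-w))$. This is the stated Beta law. \epf

\section{MONORMA with $r>1$}\label{s2}

For $r>1$ the weight update forgets the past at the geometric rate $\omega=2/(r+1)<1$. We show that MONORMA is then a delayed form of mirror descent for a block norm, the geometry used by \citet{Orabona12}. The analysis of mirror descent is standard, and the new point is the control of the delay. In this section the examples are arbitrary.

\begin{hyp}\label{h4}
$\ell$ is convex in its first argument, and the (sub)gradients used in \eqref{g} have norm at most $C_\ell$.
\end{hyp}

This covers convex Lipschitz losses. By induction, it also covers the square loss with $\|y_t\|\le C_y$ and $\lambda>m^{1-1/r}\kappa^2$, with $C_\ell=C_y/(1-m^{1-1/r}\kappa^2/\lambda)$. Put
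$$q=\frac{2r}{r-1},\qquad G=\frac{\kappa C_\ell}{\lambda},\qquad U=m^{1/q}G,\qquad S_T=\sum_{t\le T}\eta_t .$$
By \eqref{g}, $\|g_t^j\|\le G$ and $\|g_t^j-g_{t-1}^j\|\le2\lambda G\eta_t$.

\begin{theorem}\label{t4}
Let $r>1$ and assume Hypotheses \ref{h1} and \ref{h4}. Suppose that $n_{\min}=\min_{j,\,1\le t\le T}\|g_t^j\|>0$, and let $\Lambda=\log(eG/n_{\min})$. Then
$$\Reg_T\le U^2\Big(\frac2{\eta_T}+2q\lambda^2S_T+4q\lambda(1+2\lambda S_T)\frac{1+\log\Lambda}{\log(1/\omega)}\Big).$$
For $\theta=1/2$ the right side is $O(\sqrt T(1+\log\Lambda))$.
\end{theorem}

Some condition on $n_{\min}$ is necessary: if $g_t^j=0$ once, the weight of $K^j$ is zero forever, however useful this kernel becomes later.

Let $n_t^j=\|g_t^j\|$ for $t\ge1$, and by convention $n_t^j=G$ for $t\le0$. Define the geometric averages $\bar n_t^j$ by
$$\log\bar n_t^j=\sum_{i\ge0}(1-\omega)\omega^i\log n_{t-i}^j .$$

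\begin{proposition}\label{p4}
Under the assumptions of Theorem~\ref{t4},
$$\sum_{t=1}^T\|n_t-\bar n_t\|_q\le4U(1+2\lambda S_T)\frac{1+\log\Lambda}{\log(1/\omega)} .$$
\end{proposition}

\bpf Fix $j$ and omit it. We have $|n_t-n_{t-1}|\le c_t$, where $c_t=0$ for $t\le0$, $c_1=G$, and $c_t=2\lambda G\eta_t$ for $t\ge2$. Fix $t$ and let $C_i=\sum_{0\le l<i}c_{t-l}\ge|n_t-n_{t-i}|$. The inequality of arithmetic and geometric means gives
$$\bar n_t-n_t\le Y:=\sum_{i\ge0}(1-\omega)\omega^iC_i=\sum_{l\ge0}\omega^{l+1}c_{t-l}.$$
For the other direction, let $k$ be the first index with $C_k>n_t/2$. It exists since $c_1=G$. For $i<k$ we have $\log(n_t/n_{t-i})\le2C_i/n_t$, and for $i\ge k$ we have $\log(n_t/n_{t-i})\le\Lambda$. Hence $\log(n_t/\bar n_t)\le2Y/n_t+\omega^k\Lambda$. Using $1-e^{-a-a'}\le a+\min(1,a')$ for $a,a'\ge0$, and $n_t<2C_k$, we get
$$n_t-\bar n_t\le2Y+2C_k\min(1,\omega^k\Lambda).$$
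Since $\Lambda\ge1$, the two bounds give
$$|n_t-\bar n_t|\le4\sum_{l\ge0}\min(1,\omega^{l+1}\Lambda)\,c_{t-l}.$$
The right side does not depend on $j$. It remains to sum over $t$, using $\sum_{t\le T}c_t\le G(1+2\lambda S_T)$ and
$$\sum_{l\ge0}\min(1,\omega^{l+1}\Lambda)\le\int_0^\infty\min(1,\omega^x\Lambda)\,\dd x=\frac{1+\log\Lambda}{\log(1/\omega)} .$$
\epf

\bpf[ of Theorem \ref{t4}] Let $q'=2r/(r+1)$ be the exponent conjugate to $q$. For a tuple, $\|\cdot\|_q$ denotes the $\ell_q$ norm of the norms of its components. The functions $\Psi=\frac12\|\cdot\|_q^2$ and $\Phi=\frac12\|\cdot\|_{q'}^2$ are convex conjugates, and
$$\nabla\Psi(g)^j=\hat\delta^j(g)g^j,\qquad\hat\delta^j(g)=\big(\|g^j\|/\|g\|_q\big)^{q-2},\qquad\|\hat\delta(g)\|_r=1 .$$
Differentiating again, $\nabla^2\Psi(g)[z,z]\le(q-1)\sum_j\hat\delta^j(g)\|z^j\|^2\le(q-1)\|z\|_q^2$ for $g\ne0$. So $\nabla\Psi$ is $(q-1)$-Lipschitz from $\|\cdot\|_q$ to $\|\cdot\|_{q'}$. The same facts hold on $\R^m$.

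Since $(1-\omega)(q-2)=\omega$, induction on \eqref{delta} gives $\delta_t=\hat\delta(\bar n_t)$ for $t\ge1$. Let $w_t=(\delta_t^jg_t^j)_j$ and $\hat w_t=\nabla\Psi(g_t)$, so that $w_0=\hat w_0=0$. H\"older's inequality with $1/q'=1/r+1/q$ gives $\|w_t\|_{q'}\le\|g_t\|_q=\|\hat w_t\|_{q'}$. With products taken coordinatewise, it also gives, for $t\ge1$,
\begin{equation}\label{lag}
\|w_t-\hat w_t\|_{q'}\le\|\delta_t(n_t-\bar n_t)\|_{q'}+\|\nabla\Psi(\bar n_t)-\nabla\Psi(n_t)\|_{q'}\le q\|n_t-\bar n_t\|_q .
\end{equation}

Let $z_t=(K^j(\cdot,x_t)\nabla\ell(f_{t-1}(x_t),y_t))_j$. Then $\|z_t\|_q\le\lambda U$ and $g_t=g_{t-1}-\eta_t(z_t+\lambda g_{t-1})$. By convexity of $\ell$,
$$\Reg_T\le\sup_w\sum_{t\le T}\big(\ip{z_t}{w_{t-1}-w}+\lambda\Phi(\hat w_{t-1})-\lambda\Phi(w)\big).$$
The supremum is attained at some $w$ with $\|w\|_{q'}=\|\sum_tz_t\|_q/(\lambda T)\le U$. As $g_{t-1}$ is a subgradient of $\Phi$ at $\hat w_{t-1}$,
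$$\Reg_T\le\sum_{t\le T}\ip{z_t+\lambda g_{t-1}}{\hat w_{t-1}-w}+\lambda U\sum_{t<T}\|w_t-\hat w_t\|_{q'} .$$
The potential $P_t=\Psi(g_t)-\ip{g_t}{w}+\Phi(w)$ lies in $[0,2U^2]$. By the smoothness of $\Psi$,
$$P_t-P_{t-1}\le-\eta_t\ip{z_t+\lambda g_{t-1}}{\hat w_{t-1}-w}+2q\lambda^2U^2\eta_t^2 .$$
Dividing by $\eta_t$ and summing by parts bounds the first sum by $2U^2/\eta_T+2q\lambda^2U^2S_T$. The second is bounded by \eqref{lag} and Proposition~\ref{p4}. \epf

\section{Example}\label{s3}

Consider two tasks with one kernel each. Let $\y=\R^2$, and let $K^j(x,x')$ be the orthogonal projection on the $j$-th coordinate, so that $\kappa=1$. Let $y$ be uniform on $[0,1]^2$, and use the square loss with $\lambda=5/2$ and $\theta=1/2$.

\textbf{The case $r=1$.} The optimality conditions give $\delta_*=(\frac12,\frac12)$, $n_*=\frac16$ and $h=(\frac16,-\frac16)$. Hypotheses \ref{h1}--\ref{h3} hold and $\lambda>2\kappa^2$. We find
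$$\|h\|_2^2=\tfrac1{18},\qquad\sigma_0^2=\tfrac1{216},\qquad\sigma_1=0,\qquad\lambda\|h\|_2^2+\sum_j\delta_*^j\|L^jh\|^2=\tfrac16 .$$
Hence $\Theta=\frac12$ and $\mathcal M=\mathrm{Beta}(1,1)$. The optimal weight is $\frac12$, but the weight reported by MONORMA is in the long run \emph{uniformly distributed on $[0,1]$}. Almost surely, $\Reg_T\sim T/432$, however small $\eta_1$ is.

\textbf{The case $r>1$.} Hypothesis~\ref{h4} holds since $\lambda>m\kappa^2$. The coordinates of $y$ have density at most one, so $\P(\|g_t^j\|\le\eta_tt^{-2})\le2t^{-2}$. By the Borel--Cantelli lemma, $\Lambda=O(\log T)$ almost surely. On the same data, Theorem~\ref{t4} thus gives $\Reg_T=O(\sqrt T\log\log T)$ almost surely, for every $r>1$.

\section{Conclusion}

We have shown that MONORMA changes behavior at $r=1$. For $r>1$ it follows mirror descent with a short delay and admits a cumulative error bound. For $r=1$ it has linear regret on every non-degenerate least squares problem that needs several kernels. When $\lambda>2\kappa^2$, averaging its weights restores consistency, and with two active kernels the weights are distributed according to an explicit law that the learning rate cannot change. Two questions remain open: 1) whether $g_t\to g_*$ almost surely when $\lambda\le2\kappa^2$, which would make Theorem~\ref{t3} unconditional in that range, and 2) what the limit law is with three or more active kernels, where a level set of the energy is no longer a single orbit.

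\end{document}
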